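# Sharp Limits on Efficiency and Robustness When Separated Gaussian Clusters Share One Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-Tau centers of Gonzalez, Yohai and Zamar (2019) minimize a τ-scale of the distances to the nearest center, with the aim of being both robust and efficient. Like trimmed K-means, K-Tau weights the points of all clusters by one function of the distance. We determine what any such procedure can achieve for Gaussian clusters in the limit of infinite separation, measuring efficiency and sensitivity by the influence function.

Let there be any number of clusters, with a common shape and spreads within a factor $\kappa$, and let the widest have weight bounded below. If every center has efficiency at least $\eta$, the smallest worst-case gross-error sensitivity, in units of each cluster's own spread, has exact order $\kappa^{1-\theta}$ for an explicit $\theta$. For spherical clusters it is bounded if and only if $\eta$ is at most the efficiency of the spatial median. If all shapes are allowed, in dimension at least two, the exponent exceeds $1/2$ for every $\eta>0$.

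With the usual losses, an efficient K-Tau has sensitivity of order at least $\kappa$, already for two clusters. Changing its second loss attains the optimal order. When all weights are bounded below, we also bound the bias of the new procedure at finite contamination and large finite separation.

## 1 Introduction

Many clustering procedures choose centers $a_1,\dots,a_K\in\mathbb R^p$ that minimize a scale of the distances
$$d_i=\min_k\|x_i-a_k\|,\qquad 1\le i\le n .$$
The root mean square gives K-means. For well separated Gaussian clusters its centers are fully efficient, but one outlier can carry a center away. A trimmed scale gives the trimmed K-means of Cuesta-Albertos, Gordaliza and Matrán (1997). Gonzalez, Yohai and Zamar (2019) use the τ-scale of Yohai and Zamar (1988) to combine robustness with efficiency, and prove that the resulting K-Tau centers are consistent.

The efficiency of τ-estimators is a result about a single population. In clustering, one scale has to serve several populations, which may be of very different spreads. To be efficient for a wide cluster, K-Tau must give substantial weight to distances that are gross outliers for a tight one. One might hope to repair this by a better choice of scale. We find exactly how far the repair can go.

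Minimizing sensitivity at a given efficiency is the problem of Hampel (1974); see Jaffe, Yang, García Trillos and Sen (2026) for recent work on trade-offs of this kind. For trimmed K-means, García-Escudero and Gordaliza (1999) obtained influence functions, and García-Escudero, Gordaliza and Matrán (1999) proved a central limit theorem. Li and Cao (2026) compare losses by the separation they need to recover a partition. Brown (1983) computed the efficiency of the spatial median, which appears below as a threshold, and Magyar and Tyler (2011) showed that it falls for nonspherical laws. We know of no earlier lower bound for Hampel's problem when one weight function is shared by clusters of different spreads.

Section 2 defines the procedures and the criteria. Section 3 states the lower bounds, Section 4 gives a τ-scale that attains them, and Section 5 gives numerical values. Appendix I derives the influence function and Appendix II contains the remaining proofs.

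## 2 K-Tau and pooled procedures

### 2.1 Scale estimators

A *loss* is a function $\rho(t)=\int_0^{|t|}\psi(u)\,du$ with $\psi(u)=u\,w(u)$ bounded, where $w\not\equiv0$ is continuous and nonincreasing on $(0,\infty)$ and vanishes for large $u$. The loss is *standard* if $w$ is bounded. The bisquare loss is standard. So is the smooth hard-rejection loss used for K-Tau, apart from the rounding of its coefficients.

Take losses $\rho_1,\rho_2$ with $\sup\rho_1=1$, and $0<b<1$. For a random distance $d$ with $P(d>0)>b$, the M-scale $s$ and the τ-scale are defined by
$$E\rho_1(d/s)=b,\qquad \tau^2=s^2E\rho_2(d/s).$$
K-Tau minimizes $\tau$ over the centers.

We record two facts. Since $w_2$ is nonincreasing, $2\rho_2(u)\ge u\psi_2(u)$, and so
$$0\le \frac{\partial}{\partial t}\big[t^2\rho_2(d/t)\big]\le 2t\sup\rho_2. \tag{1}$$
If $\rho_1(u_0)=b/2$, then $P(d>u_0s)\ge b/2$, and so
$$\tfrac b2\,\rho_2(u_0)\,s^2\le\tau^2\le s^2\sup\rho_2. \tag{2}$$

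### 2.2 The model

Consider the mixture
$$F=\sum_{k=1}^K\pi_k\,N(\mu_k,\sigma_k^2V_k),$$
where each $V_k$ is positive definite with trace one. We call $\sigma_k$ the *spread* and $V_k$ the *shape* of cluster $k$, and put $\kappa(F)=\sigma_{\max}/\sigma_{\min}$.

We work mainly in the *separated model*, in which the clusters are infinitely far apart and each has its own center. Formally, the sample space consists of $K$ copies of $\mathbb R^p$, cluster $k$ lives on the $k$th copy, and a point $x$ of that copy has distance $d=\|x-a_k\|$. The procedure is thus given the correct partition. In the *Euclidean model*, used only in Theorem 3(iii), $d=\min_k\|x-a_k\|$ as usual.

### 2.3 Estimating equations

A *pooled procedure* assigns to a distribution $H$ a measurable weight function $w_H\ge0$, not almost everywhere zero, and centers $T_k=T_k(H)$ such that
$$\int_{\text{cluster }k}w_H(\|x-T_k\|)\,(x-T_k)\,dH(x)=0,\qquad 1\le k\le K. \tag{3}$$
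The function $w_H$ may depend on $H$ in any way, but it is the same for all $k$.

These are the first-order conditions for minimizing any differentiable scale $S(d_1,\dots,d_n)$. Indeed, the weight of $x_i$ is then $d_i^{-1}\partial S/\partial d_i$. It is nonnegative because $S$ is monotone, and it ignores the cluster label because $S$ is symmetric.

For trimmed K-means, $w_H$ is an indicator. For K-Tau, implicit differentiation gives (Gonzalez, Yohai and Zamar, 2019, Section 2.3)
$$w_H(t)=A\,w_1(t/s)+B\,w_2(t/s), \tag{4}$$
where $A=E_H[2\rho_2(u)-u\psi_2(u)]\ge0$, $B=E_H[u\psi_1(u)]$ and $u=d/s$.

### 2.4 Efficiency and sensitivity

Let $V$ have eigenvalues $\lambda_1,\dots,\lambda_p$, and let $Z_1,\dots,Z_{p+2}$ be independent standard normal variables. Put
$$R_j(V)=\Big(\sum_{i=1}^p\lambda_iZ_i^2+\lambda_j(Z_{p+1}^2+Z_{p+2}^2)\Big)^{1/2},\qquad \mathcal E(W)=\frac{(EW)^2}{EW^2}.$$
For a separated mixture $F$, with $w=w_F$, define
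$$\operatorname{eff}(F)=\min_{k,j}\mathcal E\big(w(\sigma_kR_j(V_k))\big),\qquad
\gamma(F)=\max_{k,j}\frac{\operatorname{ess\,sup}_t\,t\,w(t)}{\sigma_k\,Ew(\sigma_kR_j(V_k))}. \tag{5}$$
We set $\gamma(F)=\infty$ if the numerator is infinite.

Appendix I shows that these are the usual quantities derived from the influence function. The first is the smallest efficiency of a center relative to K-means. The second is the largest gross-error sensitivity of a center, with bias measured in units of $\sigma_k$ and contamination as a fraction of $\pi_k$.

The answer is governed by the power weights $t^{-\theta}$, whose efficiency does not depend on the spread. For $0<\eta<1$ let
$$\theta(\eta,V)=\max\big\{\theta\in(0,1]:\ \mathcal E(R_j(V)^{-\theta})\ge\eta\text{ for all }j\big\}.$$
The function $\Lambda(\theta)=\log ER_j^{-\theta}$ is smooth and strictly convex for $\theta<p+2$. Hence $\log\mathcal E(R_j^{-\theta})=2\Lambda(\theta)-\Lambda(2\theta)$ vanishes at zero and has negative derivative on $(0,1]$. So $\theta(\eta,V)$ is well defined, and if it is less than one, equality holds for some $j$.

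## 3 Lower bounds

The first bound holds even if the weight function is chosen with full knowledge of $F$.

**Theorem 1.** *Fix $\eta\in(0,1)$ and a shape $V$, and let $\theta=\theta(\eta,V)$. Let $K\ge2$ and $\kappa\ge1$. Let $F$ be a separated mixture with arbitrary weights, common shape $V$ and spreads $\sigma_k=\kappa^{(k-1)/(K-1)}$. Every pooled procedure with $\operatorname{eff}(F)\ge\eta$ satisfies*
$$\gamma(F)\ge c\,\kappa^{1-\theta}\exp\Big(-\frac{C(\log\kappa)^2}{K-1}\Big),$$
*where $c,C>0$ depend only on $\eta$ and $V$.*

Thus about $(\log\kappa)^2$ clusters force a sensitivity of order $\kappa^{1-\theta}$. If $\theta<1$, taking $\log\kappa=(1-\theta)(K-1)/(2C)$ shows that the worst-case sensitivity grows at least exponentially in $K$.

For τ-scales two clusters suffice, and the bound extends to finite contamination.

**Theorem 2.** *Fix $\rho_1,\rho_2,b$, a shape $V$ and weights $\pi_1,\pi_2$. For $0<\sigma\le1$, let $F_\sigma$ be the separated mixture with common shape $V$ and spreads $\sigma_1=\sigma$, $\sigma_2=1$. Suppose that K-Tau has $\operatorname{eff}(F_\sigma)\ge\eta>0$ for all such $\sigma$. Let $\theta'\in(\theta(\eta,V),1]$; if both losses are standard, $\theta'=0$ is also allowed. Then there are $c,\varepsilon_0>0$, not depending on $\sigma$, such that:*

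*(i) $\gamma(F_\sigma)\ge c\,\sigma^{-(1-\theta')}$.*

*(ii) There is a point $x$ such that, for $\varepsilon\le\varepsilon_0$, the bias $\delta=\|a_1-\mu_1\|$ of every K-Tau minimizer at $(1-\varepsilon)F_\sigma+\varepsilon\delta_x$ satisfies*
$$\delta\ge c\,\varepsilon\,(\sigma+\delta)^{\theta'}.$$

With standard losses, therefore, either the efficiency is not bounded away from zero, or the sensitivity is at least $c\kappa$. In the second case the tight cluster has bias at least $c\varepsilon\sigma_{\max}$, however tight it is.

## 4 An optimal K-Tau

The lower bounds are attained by adding a small power term to the second weight function. Fix $\theta\in(0,1]$, $\pi_0\in(0,1/2]$ and any standard loss $\rho_1$ with supremum one. Set
$$b=\pi_0/2,\qquad w_2(t)=(1+\alpha t^{-\theta})\,h(t/L),\qquad h(t)=\min\{1,(2-t)_+\}. \tag{6}$$

**Theorem 3.** *Given $\eta\in(0,1)$, there are $\alpha,L,C,\Delta_0>0$, depending only on $p,\eta,\theta,\pi_0,\rho_1$, for which K-Tau with (6) has the following properties. Suppose that*

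*A1. $F$ is a separated mixture in which a cluster of largest spread has weight at least $\pi_0$.*

*Then*

*(i) $\operatorname{eff}(F)\ge\eta$, provided that $\theta(\eta,V_k)\ge\theta$ for all $k$;*

*(ii) $\gamma(F)\le C\,\kappa(F)^{1-\theta}$.*

*Suppose instead that*

*A2. All weights are at least $\pi_0$, and either the model is separated ($\Delta=\infty$), or it is Euclidean with $\|\mu_j-\mu_k\|\ge\Delta\sigma_{\max}$ for $j\ne k$, where $\Delta\ge\Delta_0$.*

*Then*

*(iii) for any distribution $Q$ and any $\varepsilon\le\pi_0/4$, every K-Tau minimizer at $(1-\varepsilon)F+\varepsilon Q$ can be labelled so that $\delta_k=\|a_k-\mu_k\|$ satisfies*
$$\delta_k\le C\sigma_{\max},\qquad \delta_k\le C\big(\varepsilon+e^{-\Delta^2/64}\big)\,\sigma_{\max}^{1-\theta}(\sigma_k+\delta_k)^\theta .$$

The tuning does not involve $\kappa$, and the contamination level tolerated in (iii) does not shrink as $\eta\to1$. For $\Delta=\infty$ and $\theta<1$, part (iii) gives
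$$\delta_k\le C'\big(\varepsilon\,\sigma_k^\theta\sigma_{\max}^{1-\theta}+\varepsilon^{1/(1-\theta)}\sigma_{\max}\big).$$
When $\theta=\theta(\eta,V)$, Theorem 2(ii) shows that no K-Tau of efficiency $\eta$ has better exponents.

We can now state the minimax result. For a family $\mathcal V$ of shapes, consider all mixtures satisfying A1, with any number of clusters, shapes in $\mathcal V$ and $\kappa(F)\le\kappa$. Let $\gamma^*(\eta,\kappa)$ be the infimum of $\sup_F\gamma(F)$ over the pooled procedures that have efficiency at least $\eta$ at all these mixtures. Write
$$e_m(\theta)=\mathcal E(\chi_m^{-\theta})=\frac{\Gamma\big((m-\theta)/2\big)^2}{\Gamma(m/2)\,\Gamma(m/2-\theta)},\qquad 0\le\theta<m/2 .$$

**Corollary 4.** *Fix $p$, $\pi_0$ and $\eta\in(0,1)$.*

*(a) If $\mathcal V=\{V\}$, then $\gamma^*(\eta,\kappa)$ lies between two positive multiples of $\kappa^{1-\theta(\eta,V)}$.*

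*(b) For spherical clusters, $\gamma^*(\eta,\kappa)$ is bounded in $\kappa$ if and only if*
$$\eta\le\eta_p:=\frac2p\,\frac{\Gamma((p+1)/2)^2}{\Gamma(p/2)^2},$$
*the efficiency of the spatial median. For larger $\eta$ its order is $\kappa^{1-\theta}$, where $e_{p+2}(\theta)=\eta$.*

*(c) If $p\ge2$ and $\mathcal V$ contains all shapes, then $\gamma^*(\eta,\kappa)=\kappa^{1-\theta_*+o(1)}$ as $\kappa\to\infty$, where $\theta_*\in(0,1/2)$ solves $e_1(\theta_*)=\eta$.*

## 5 Numerical values

The table evaluates Corollary 4. The last row should be compared with the exponent $1$ forced by standard losses.

| | $p=1$ | $p=2$ | $p=3$ | $p=5$ | $p=7$ | $p=10$ | All shapes, $p\ge2$ |
|---|---|---|---|---|---|---|---|
| Largest efficiency with bounded sensitivity | 0.637 | 0.785 | 0.849 | 0.905 | 0.931 | 0.951 | none |
| Optimal exponent of $\kappa$ at $\eta=0.95$ | 0.58 | 0.48 | 0.40 | 0.26 | 0.14 | 0 | 0.83 |

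The first six columns refer to spherical clusters, for which a better scale helps greatly. For general shapes it helps little.

The lower bounds do not apply to procedures that fit a separate scatter matrix to each cluster, such as that of García-Escudero, Gordaliza, Matrán and Mayo-Iscar (2008) or the second stage of "improved K-Tau". To escape the bounds, a procedure has to give up the common weight function, as these do.

## Appendix I: Derivation of the influence function

We use the inequality of Anderson (1955) in the following form. If $Y$ is a nonsingular centered Gaussian vector, $t>0$ and $v\ne0$, then $P(\|Y-rv\|\le t)$ is nonincreasing in $r\ge0$, with a strict maximum at $r=0$. Hence $E\rho(\|Y-rv\|)$ is nondecreasing in $r$ for every nondecreasing $\rho$.

If $Y\sim N(0,\Sigma)$, the law of $Y-v$ has density
$$\ell_v(y)=\exp\big(-v^{\mathsf T}\Sigma^{-1}y-v^{\mathsf T}\Sigma^{-1}v/2\big)$$
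with respect to the law of $Y$.

**Lemma 5.** *Let $F$ be separated, let $x=\mu_k+y$ with $y\neq0$ lie in the $k$th copy, and put $H_\varepsilon=(1-\varepsilon)F+\varepsilon\delta_x$ and $w=w_F$. Suppose that, as $\varepsilon\to0$:*

- *$T_k(H_\varepsilon)\to\mu_k$;*
- *the functions $t\,w_{H_\varepsilon}(t)$ are uniformly bounded and converge almost everywhere to $t\,w(t)$;*
- *$w_{H_\varepsilon}(t)\to w(\|y\|)$ when also $t\to\|y\|$.*

*Then, in the principal axes of $V_k$, the $j$th coordinate of $(T_k(H_\varepsilon)-\mu_k)/\varepsilon$ tends to*
$$\mathrm{IF}_j(x)=\frac{w(\|y\|)\,y_j}{\pi_k\,Ew(\sigma_kR_j(V_k))}.$$

**Proof.** Let $v=T_k(H_\varepsilon)-\mu_k$, $\Sigma=\sigma_k^2V_k$ and $Y\sim N(0,\Sigma)$. Equation (3) reads
$$(1-\varepsilon)\pi_kE\big[w_{H_\varepsilon}(\|Y\|)\,Y\,\ell_v(Y)\big]+\varepsilon\,w_{H_\varepsilon}(\|y-v\|)(y-v)=0 .$$
We have $E|\ell_v(Y)-1+v^{\mathsf T}\Sigma^{-1}Y|=O(\|v\|^2)$. By symmetry and dominated convergence, the expectation in the display is $-Dv+o(\|v\|)$, where $D=E[w(\|Y\|)YY^{\mathsf T}]\Sigma^{-1}$.

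The matrix $D$ is diagonal, with entries $E[w(\|Y\|)Z_j^2]$. Weighting the $\chi^2_1$ law by its argument gives the $\chi^2_3$ law, so these entries are $Ew(\sigma_kR_j)>0$. Solving for $v$ proves the lemma. ∎

By the same identity, the covariance matrix of the influence function is diagonal, with entries
$$\frac{\sigma_k^2\lambda_j}{\pi_k\,\mathcal E(w(\sigma_kR_j))}.$$
For K-means the entries are $\sigma_k^2\lambda_j/\pi_k$. This gives the first formula in (5). The second is $\max_k\pi_k\sigma_k^{-1}\operatorname{ess\,sup}\|\mathrm{IF}\|$.

K-Tau satisfies the hypotheses of Lemma 5. Let $s_F$ be the M-scale of $F$ at the true centers $\mu$. Let $a$ minimize $\tau$ at $H_\varepsilon$, with distances $d_a$ and M-scale $s_\varepsilon$. Anderson's inequality gives $\liminf s_\varepsilon\ge s_F$. Since $\tau(H_\varepsilon,a)\le\tau(H_\varepsilon,\mu)\to\tau(F,\mu)$, (1) gives
$$\limsup_{\varepsilon\to0} E_F\rho_2(d_a/s_F)\le E_F\rho_2(d_\mu/s_F).$$
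By Anderson's inequality again, $a\to\mu$. Then $s$, $A$ and $B$ in (4) converge, and the hypotheses follow. The same argument shows that $\mu$ is the unique minimizer at $F$.

## Appendix II: Proofs

### Lemmas

The letters $c,C$ denote positive constants that may change from line to line. In Lemmas 6–9, $R=R_j(V)$ and $m=p+2$. The function $w\ge0$ is not almost everywhere zero and satisfies $t\,w(t)\le M$ almost everywhere. Since $ER^{-2}<\infty$, the variable $w(\sigma R)$ has a finite second moment.

**Lemma 6.** *If $\mathcal E(w(\sigma R))\ge\eta$ and $P(R\notin[r,1/r])\le\eta/4$, then*
$$Ew(\sigma R)\le2E\big[w(\sigma R);\ r\le R\le1/r\big]\le\frac{2M}{r\sigma}.$$

**Proof.** By Cauchy–Schwarz, the event $R\notin[r,1/r]$ contributes at most $(\eta\,Ew(\sigma R)^2/4)^{1/2}\le Ew(\sigma R)/2$ to the mean. ∎

The next lemma is the main step. It says that weights which are efficient over a range of spreads cannot decay faster, on average, than the power weight of the same efficiency. Averaging over the scale group is in the spirit of the Hunt–Stein theorem. Here the boundary terms of the average form a monotone quantity.

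**Lemma 7.** *Let $0<\theta_0\le\theta\le1$. If $\mathcal E(w(\sigma R))\ge\mathcal E(R^{-\theta})$ for all $\sigma\in[\sigma_-,\sigma_+]$, then*
$$\sigma_-^\theta\,Ew(\sigma_-R)\le C\,\sigma_+^\theta\,Ew(\sigma_+R)\le C'M\sigma_+^{\theta-1},$$
*where $C,C'$ depend only on $\theta_0$ and $V$.*

**Proof.** Let $f$ be the density of $R$. Let $E_a$ and $P_a$ refer to the tilted density $t^{-a}f(t)/ER^{-a}$. Define
$$g(t)=t^{2\theta}w(t)^2,\qquad J(t)=P_{2\theta}(R\le t)-P_\theta(R\le t),\qquad \Phi(\sigma)=\int_0^\infty g(\sigma t)J(t)\,\frac{dt}t .$$
The likelihood ratio of $P_{2\theta}$ to $P_\theta$ is strictly decreasing, so $J>0$ on $(0,\infty)$. Also $J$ is jointly continuous in $(\theta,t)$.

*Step 1: the size of $\Phi$.* We claim that
$$J(t)\le Ct^{1-2\theta}f(t),\qquad t>0. \tag{7}$$
In polar coordinates, $R=U\chi_m$ with $U$ independent of $\chi_m$ and $\lambda_{\min}^{1/2}\le U\le1$. Hence $f(t)=t^{m-1}q(t)$, where $q(t)$ is a multiple of $E[U^{-m}e^{-t^2/(2U^2)}]$. So $q$ is positive and continuous on $[0,\infty)$, and $q(t)e^{t^2/2}$ is nonincreasing.

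For $t\le1$, since $m-2\theta\ge1$, we have $J(t)\le P_{2\theta}(R\le t)\le Ct^{m-2\theta}q(t)$. For $t\ge1$,
$$J(t)\le P_\theta(R>t)\le Cq(t)e^{t^2/2}\int_t^\infty x^{m-1-\theta}e^{-x^2/2}dx\le Ct^{m-2-\theta}q(t)\le Ct^{m-2\theta}q(t).$$
This proves (7), and therefore $\Phi(\sigma)\le C\sigma^{2\theta}Ew(\sigma R)^2$.

On $[\sigma_-,\sigma_+]$ the efficiency is at least $\eta_0=\mathcal E(R^{-1})>0$. Choose $r$ as in Lemma 6 for $\eta_0$. On $[r,1/r]$ the reverse of (7) holds with another constant, by compactness. Thus $\Phi(\sigma)\ge c\sigma^{2\theta}E[w(\sigma R)^2;\ r\le R\le1/r]$. Using Lemma 6 and Cauchy–Schwarz for the lower bound, and the efficiency for the upper bound, we obtain
$$c\,\big(\sigma^\theta Ew(\sigma R)\big)^2\le\Phi(\sigma)\le C\big(\sigma^\theta Ew(\sigma R)\big)^2,\qquad\sigma\in[\sigma_-,\sigma_+]. \tag{8}$$

*Step 2: $\Phi$ is nondecreasing.* By the definition of the tilted laws and Jensen's inequality,
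$$\frac{\mathcal E(w(\sigma R))}{\mathcal E(R^{-\theta})}=\frac{\big(E_\theta\sqrt{g(\sigma R)}\big)^2}{E_{2\theta}\,g(\sigma R)}\le\frac{E_\theta\, g(\sigma R)}{E_{2\theta}\,g(\sigma R)}.$$
The hypothesis therefore implies $E_\theta g(\sigma R)\ge E_{2\theta}g(\sigma R)$, an inequality that is linear in $g$. Both sides are bounded on $[\sigma_-,\sigma_+]$, because $g(t)\le M^2t^{2\theta-2}$.

For $a=\theta$ and $a=2\theta$, Fubini's theorem gives
$$\int_{\sigma_-}^{\sigma_+}E_a\,g(\sigma R)\frac{d\sigma}\sigma=\int_0^\infty g(t)\big[P_a(R\le t/\sigma_-)-P_a(R\le t/\sigma_+)\big]\frac{dt}t .$$
Subtracting the two identities,
$$0\le\int_0^\infty g(t)\big[J(t/\sigma_+)-J(t/\sigma_-)\big]\frac{dt}t=\Phi(\sigma_+)-\Phi(\sigma_-).$$
With (8), this proves the first inequality of the lemma. The second follows from Lemma 6. ∎

**Lemma 8.** *If $\mathcal E(w(\sigma R))\ge\eta$, then $\mathcal E(w(e^{-u}\sigma R))\ge\eta(1-Cu)$ for $0\le u\le1$, where $C$ depends only on $\eta$ and $p$.*

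**Proof.** The variable $W=w(\sigma R)$ is a function of $Z\sim N(0,I_m)$. Replacing $\sigma$ by $e^{-u}\sigma$ amounts to changing the law of $Z$ to $N(0,e^{-2u}I_m)$. The likelihood ratio $\ell$ of this change satisfies
$$\ell\le e^{mu},\qquad E(\ell-1)^2=\big(1-(1-e^{-2u})^2\big)^{-m/2}-1\le Cu^2.$$
Thus $E[W^2\ell]\le e^{mu}EW^2$. By Cauchy–Schwarz, $E[W\ell]\ge(1-Cu\eta^{-1/2})EW$. The lemma follows. ∎

**Lemma 9.** *For every shape and $0<\theta<1/2$, $\mathcal E(R^{-\theta})\ge e_1(\theta)$.*

**Proof.** We use the S-inequality of Latała and Oleszkiewicz (1999). It states that if a closed symmetric convex set $S$ and a symmetric strip $S'$ have the same measure under a centered Gaussian law $P$, then $P(tS)\ge P(tS')$ for $t\ge1$ and $P(tS)\le P(tS')$ for $0\le t\le1$. The passage to moments follows an observation of Szarek reported there.

Choose $a>0$ with $E(a|Z_1|)^{-\theta}=ER^{-\theta}$, and let $D(t)=P(a|Z_1|\le t)-P(R\le t)$. Then $\int_0^\infty t^{-\theta-1}D(t)\,dt=0$, so $D(t_0)=0$ for some $t_0>0$. By the S-inequality, $D\ge0$ on $(0,t_0)$ and $D\le0$ on $(t_0,\infty)$. Hence
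$$E(a|Z_1|)^{-2\theta}-ER^{-2\theta}=2\theta\int_0^\infty(t^{-\theta}-t_0^{-\theta})\,t^{-\theta-1}D(t)\,dt\ge0,$$
which is the claim. ∎

**Lemma 10.** *Let $\rho$ be a loss with weight function $w$. Let $Y\sim N(0,\sigma^2V)$, $\|v\|=\delta$ and $T^2=12(\sigma^2+\delta^2)$. Then*
$$E\rho(\|Y-v\|)-E\rho(\|Y\|)\ge w(T)\,\delta^2/4 .$$

**Proof.** Let $\rho_*$ be the loss with weight function $(1-t^2/T^2)_+^2$. Then $\rho-w(T)\rho_*$ is nondecreasing. By Anderson's inequality, it suffices to prove the bound $\delta^2/4$ for $\rho_*$.

Put $u=\|y\|^2/T^2$. The smallest eigenvalue of the Hessian of $\rho_*(\|y\|)$ is $(1-u)(1-5u)$ for $u\le1$, and zero for $u>1$. In both cases it is at least $1-6u$. So the Hessian of $z\mapsto E\rho_*(\|Y-z\|)$ is at least $I/2$ for $\|z\|\le\delta$. The gradient vanishes at $z=0$ by symmetry, and Taylor's formula gives the bound. ∎

**Lemma 11.** *Assume A1 or A2, with $\sigma_{\max}=1$. Let $b=\pi_0/2$, and let $H=(1-\varepsilon)F+\varepsilon Q$ with $\varepsilon\le\pi_0/4$. Define $u_*$ by $\rho_1(u_*)=6/7$. For any centers $a$, with distances $d$ and M-scale $s$ under $H$:*

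*(a) each cluster of weight at least $\pi_0$ gives probability at least $1/3$ to $\{d\le u_*s\}$;*

*(b) $s\ge c$ and $H(c<d\le u_*s)\ge c$;*

*(c) if $\|a_k-\mu_k\|\le r$ for all $k$, then $s\le C(1+r)$.*

*The constants depend only on $p$, $\pi_0$ and $\rho_1$.*

**Proof.** Since $1-\varepsilon\ge7/8$, the mean of $\rho_1(d/s)$ over a cluster of weight at least $\pi_0$ is at most $4/7$. Markov's inequality gives (a).

A widest cluster has variance at least $1/p$ in some direction, so it gives probability at most $t\sqrt p$ to any ball of radius $t$. In the Euclidean model there are at most $1/\pi_0$ centers. In both models, therefore, this cluster gives probability at most $t\sqrt p/\pi_0$ to $\{d\le t\}$. Taking $t=\pi_0/(6\sqrt p)$ and using (a) proves (b).

For (c), use $E_H\rho_1(d/t)\le b/2+(1+r)\sup\psi_1/t$. ∎

### Proofs of the main results

**Proof of Theorem 1.** Let $w=w_F$ and $M=\operatorname{ess\,sup}t\,w(t)$. We may assume $M<\infty$. Lemma 6 gives $\gamma(F)\ge c$, which settles the case $\theta=1$.

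Let $\theta<1$, and choose $R=R_j(V)$ with $\mathcal E(R^{-\theta})=\eta$. Put $\xi=(\log\kappa)/(K-1)$. Every $\sigma\in[1,\kappa]$ has the form $e^{-u}\sigma_k$ with $0\le u\le\xi$. If $\xi\le1$, Lemma 8 gives $\mathcal E(w(\sigma R))\ge\eta(1-C_1\xi)$ on all of $[1,\kappa]$.

The derivative of $t\mapsto\mathcal E(R^{-t})$ is negative and bounded away from zero on $[\theta,1]$. So there are $C_2$ and $\xi_0\in(0,1]$ such that, for $\xi\le\xi_0$, the number $\theta'=\theta+C_2\xi$ is at most one and satisfies $\mathcal E(R^{-\theta'})\le\eta(1-C_1\xi)$. Lemma 7, with exponent $\theta'$, yields
$$\gamma(F)\ge\frac M{Ew(R)}\ge c\,\kappa^{1-\theta-C_2\xi}.$$
This is the claim for $\xi\le\xi_0$, with $C=\max(C_2,1/\xi_0)$. For $\xi>\xi_0$ we have $\kappa^{1-\theta-C\xi}\le1$, and the bound $\gamma(F)\ge c$ suffices. ∎

**Proof of Theorem 2.** Let $R_0$ be the norm of an $N(0,V)$ vector.

1. **The scale does not collapse.** The M-scale $s(\sigma)$ of $F_\sigma$ solves
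$$\pi_1E\rho_1(\sigma R_0/s)+\pi_2E\rho_1(R_0/s)=b,$$
so it is continuous and nondecreasing in $\sigma$. Let $w_1,w_2$ vanish beyond $t_1$. Since $\mathcal E(W)\le P(W>0)$, the efficiency of the second cluster gives $P(R_j\le t_1s(\sigma))\ge\eta$. Hence $s_0=\lim_{\sigma\to0}s(\sigma)$ is positive, and $\pi_2E\rho_1(R_0/s_0)=b$.

   The coefficients $A(\sigma),B(\sigma)$ in (4) extend continuously to $[0,1]$. They are positive there, because $R_0$ has a positive density on $(0,\infty)$.

2. **A bound on the weights.** We claim that
$$w_1(t)+w_2(t)\le Ct^{-\theta'},\qquad t>0. \tag{9}$$
For standard losses and $\theta'=0$ this holds by definition.

   Otherwise, choose $R=R_j(V)$ with $\mathcal E(R^{-\theta'})<\eta$, and let $w_0=A(0)w_1+B(0)w_2$. As $\sigma\to0$, we have $w_{F_\sigma}(s(\sigma)t)=(1+o(1))w_0(t)$ uniformly in $t$. The ratio $\sigma/s(\sigma)$ is continuous and tends to zero. Hence $\mathcal E(w_0(tR))\ge\mathcal E(R^{-\theta'})$ for all $t$ in some interval $(0,t_0]$. By Lemma 7 and the monotonicity of $w_0$,
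$$w_0(t)P(R\le1)\le Ew_0(tR)\le Ct^{-\theta'},\qquad t\le t_0.$$
Since $w_0$ is nonincreasing and has bounded support, (9) follows.

3. **Sensitivity.** By Step 1, $\sup_t t\,w_{F_\sigma}(t)\ge c$. By (9), $Ew_{F_\sigma}(\sigma R_j)\le C\sigma^{-\theta'}$. This proves (i).

4. **Bias.** Choose $t_2>0$ with $w_1(t_2),w_2(t_2)>0$. Place $x$ in the first copy, at distance $x_0=t_2s_0/4$ from $\mu_1$. Let $a$ be a minimizer at $H=(1-\varepsilon)F_\sigma+\varepsilon\delta_x$, with M-scale $s$ and coefficients $A,B$.

   Anderson's inequality gives $b\ge(1-\varepsilon)\pi_2E\rho_1(R_0/s)$, so $s\ge s_0/2$ for small $\varepsilon$. For $\varepsilon\le b/2$ the M-scale at the true centers is bounded, so (2) gives $s\le C$.

   If $\delta\ge x_0/2$, then (ii) is immediate. Otherwise $\|x-a_1\|\ge x_0/2$ and $\|x-a_1\|/s\le t_2$. The atom is not at a center and $B>0$, so $\tau$ is differentiable at $a$ and (3) holds. With $v=a_1-\mu_1$ and $Y\sim N(0,\sigma^2V)$, it gives
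$$c\,\varepsilon(A+B)\le\big\|E[w_H(\|Y-v\|)(Y-v)]\big\|. \tag{10}$$

   By (9), $t\,w_H(t)\le C(A+B)t^{1-\theta'}$. If $\delta\ge\sigma$, the right side of (10) is therefore at most $C(A+B)(\sigma+\delta)^{1-\theta'}$. If $\delta<\sigma$, write it as $\|E[w_H(\|Y\|)Y(\ell_v(Y)-1)]\|$. Here
$$E(\ell_v(Y)-1)^2=\exp(v^{\mathsf T}V^{-1}v/\sigma^2)-1\le C\delta^2/\sigma^2,$$
so Cauchy–Schwarz bounds it by $C(A+B)\delta\sigma^{-\theta'}$. In both cases (10) gives $c\varepsilon\le\delta(\sigma+\delta)^{-\theta'}$. ∎

**Proof of Theorem 3.** By scale equivariance take $\sigma_{\max}=1$. Let $\alpha\le1\le L$.

1. **Efficiency.** Assume A1. Lemma 11 at the true centers, with $\varepsilon=0$, gives $c\le s\le C$ and $B\ge c$. These constants do not depend on $\alpha$ or $L$.

   For $u\le L$ we have $2\rho_2(u)-u\psi_2(u)=\alpha\theta u^{2-\theta}/(2-\theta)$. For $u>L$ the left side is at most $3u^2\le3u^3/L$. The third moment of $d/s$ is uniformly bounded, so $A\le C(\alpha+1/L)$.

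   Fix $k,j$ and put $U=\sigma_kR_j(V_k)/s$. Then
$$W:=\frac{w_F(\sigma_kR_j)}B=1+\alpha U^{-\theta}+N,\qquad |N|\le\frac AB\sup w_1+2\cdot\mathbf 1\{U>L\}.$$
Since $ER_j^2\le3$, we get $\nu:=(EN^2)^{1/2}\le C(\alpha+1/L)$.

   Let $z=(1/\eta-1)^{1/2}$, so that $\mathcal E(W)\ge\eta$ is equivalent to $\operatorname{sd}(W)\le z\,EW$. Fix $\alpha$ small and $L$ large enough that this bound gives $\nu\le z/(1+z)$. Require also $L\ge5/c$, with $c$ from Lemma 11(b). If $\theta(\eta,V_k)\ge\theta$, then $\operatorname{sd}(U^{-\theta})\le z\,EU^{-\theta}$, and
$$\operatorname{sd}(W)\le z\alpha EU^{-\theta}+\nu\le z\big(1+\alpha EU^{-\theta}-\nu\big)\le z\,EW .$$
This proves (i). From now on, constants may depend on $\alpha$ and $L$.

2. **Sensitivity.** For any shape, $EW\ge\alpha EU^{-\theta}\ge c\sigma_k^{-\theta}$ by Jensen's inequality. Also $t\,w_F(t)/B\le s\sup(\psi_2+A\psi_1/B)\le C$. So the ratio in (5) is at most $C\sigma_k^{\theta-1}$, which proves (ii).

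3. **Location of the minimizers.** Assume A2, and let $a$ minimize $\tau$ at $H=(1-\varepsilon)F+\varepsilon Q$, with distances $d$ and M-scale $s$. Comparison with the true centers, by (2) and Lemma 11(c), gives $s\le C$.

   At least $3/4$ of cluster $k$ lies within distance $2$ of $\mu_k$. By Lemma 11(a), some center is therefore within $2+u_*s\le C_1$ of $\mu_k$. Take $\Delta_0=4C_1$. These $K$ centers are then distinct, and we label them so that $\delta_k\le C_1$ for all $k$.

4. **Moving one center.** Fix $k$ and write $v=a_k-\mu_k$, $\delta=\delta_k$ and $\varepsilon'=\varepsilon+e^{-\Delta^2/64}$. Replace $a_k$ by $\mu_k$, and denote the new centers, distances and M-scale by $a',d',s'$. By Lemma 11, $s$ and $s'$ lie in $[c,C]$.

   A point within $\Delta/4$ of $\mu_j$ is served by the $j$th center in both configurations. A centered Gaussian vector $X$ with $E\|X\|^2\le1$ has $Ee^{\|X\|^2/4}\le\sqrt2$ by Jensen's inequality. So the remaining points of each cluster have probability at most $\sqrt2e^{-\Delta^2/64}$. Since $|d-d'|\le\delta$ everywhere and the losses are Lipschitz, for $i=1,2$,
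$$E_H\rho_i(d'/s)-E_H\rho_i(d/s)\le-(1-\varepsilon)\pi_kG_i+C\varepsilon'\delta, \tag{11}$$
where $Y\sim N(0,\sigma_k^2V_k)$ and $G_i=E\rho_i(\|Y-v\|/s)-E\rho_i(\|Y\|/s)\ge0$.

   Suppose that $s'>s$. Both $E_H\rho_1(d/s)$ and $E_H\rho_1(d'/s')$ equal $b$, so (11) gives
$$E_H\big[\rho_1(d'/s)-\rho_1(d'/s')\big]\le C\varepsilon'\delta .$$
The integrand is nonnegative. By Lemma 11(b), $d'/s'\in[c,u_*]$ with probability at least $c$. On that event the integrand is at least $c(s'-s)$, because $\psi_1$ is bounded below on a neighborhood of this interval and $s,s'\in[c,C]$. Thus in all cases $(s'-s)_+\le C\varepsilon'\delta$.

   By the minimality of $a$, (1) and (11),
$$0\le\tau^2(H,a')-\tau^2(H,a)\le s^2E_H\big[\rho_2(d'/s)-\rho_2(d/s)\big]+C(s'-s)_+\le-cG_2+C\varepsilon'\delta. \tag{12}$$

5. **The gain.** By Anderson's inequality, $G_2$ does not increase if $v$ is shortened to length $\delta_*=\min(\delta,1)$. Put $T^2=12(\sigma_k^2+\delta_*^2)$. Then $T\le5$, so $T/s\le L$ by the choice of $L$. Lemma 10, applied after division by $s$, gives
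$$G_2\ge\alpha\,(T/s)^{-\theta}\frac{\delta_*^2}{4s^2}\ge c\,\delta^2(\sigma_k+\delta)^{-\theta},$$
where the last step uses $\delta\le C_1$. With (12), this gives $\delta\le C\varepsilon'(\sigma_k+\delta)^\theta$ and proves (iii). ∎

**Proof of Corollary 4.** For (a), apply Theorem 1 with $K-1\ge(\log\kappa)^2$ and $\pi_K\ge\pi_0$, and Theorem 3 with $\theta=\theta(\eta,V)$.

Part (b) follows because $R_j(I/p)$ is distributed as $\chi_{p+2}/\sqrt p$, and $e_{p+2}(1)=\eta_p$.

For (c), note that $e_1$ decreases strictly from $1$ to $0$ on $[0,1/2)$. Lemma 9 gives $\theta(\eta,V)\ge\theta_*$ for all $V$, so Theorem 3 gives $\gamma^*(\eta,\kappa)\le C\kappa^{1-\theta_*}$.

Conversely, let $V_t$ be proportional to $\operatorname{diag}(1,t,\dots,t)$. Then $R_2(V_t)^2$ is proportional to $Z_1^2+t\chi^2_{p+1}$. By monotone convergence, $\mathcal E(R_2(V_t)^{-\theta})\to e_1(\theta)$ as $t\downarrow0$, for each $\theta<1/2$. Hence $\theta(\eta,V_t)\to\theta_*$. Applying (a) to each $V_t$ gives
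$$\liminf_{\kappa\to\infty}\frac{\log\gamma^*(\eta,\kappa)}{\log\kappa}\ge1-\theta_*,$$
which completes the proof. ∎
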